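# CONTINUOUS-TIME BANDITS WITHOUT OPTIMAL STRATEGIES

Claude

*Autonomous unpublished manuscript*

We consider continuous-time bandits with independent arms and bounded rewards, the strategies being optional increasing paths. Under exponential discounting an optimal strategy always exists, by the theorem of Kaspi and Mandelbaum. For every other nonincreasing integrable discount function, we construct a three-armed bandit that has no optimal strategy, of index type or otherwise, even when independent randomization is allowed. Three is the least possible number of arms. The obstruction is Tsirelson's equation.

*Key words and phrases.* Multi-armed bandits, optional increasing paths, multiparameter processes, discounting, Tsirelson's equation.

**1. Introduction.** In a continuous-time bandit, a controller divides time among several independent projects, each of which evolves and pays only while it is being worked on. Kaspi and Mandelbaum [9] proved that, when rewards are discounted exponentially, an optimal strategy exists and can be chosen by means of Gittins indices [7]. Their theorem allows any finite number of arms and general filtrations; see also [10, 6] and, for a characterization of the optimal strategies, [1]. The index form of the solution has long been known to depend on the form of the discounting [2]. One might still expect existence to survive a change of discounting, as it does in discrete time by dynamic programming.

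We show that it survives no such change. If the discount function is not exponential, then some bandit with three independent arms and bounded rewards has a value that no strategy attains. This applies to a finite horizon, to a mixture of two exponentials, and to an exponential that is cut off at an arbitrarily remote time.

The closest earlier results point in the opposite direction. Mazziotto and Millet [11] and Dalang [5] proved general existence theorems for two arms, without indices, by passing through randomized optional increasing paths. Our example shows that general existence does not extend to three parameters, even for independent filtrations and additive rewards. (Particular three-parameter problems without an index can have solutions, as in [8].) We make nearly optimal strategies nearly solve the recursion $\sigma_n=\xi_n\sigma_{n+1}$, in which the $\xi_n$ are independent signs, revealed at times that decrease to 0. That this recursion has no solution adapted to the signs is the idea behind Tsirelson's example [3]; see [13] for its discrete form, and [4] for equations without strong solutions in another control problem. Our task is to enforce the recursion by rewards, although the reward of an arm may depend on neither the calendar time nor the other arms.

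The model and the results are stated in Section 2. Section 3 shows that a single nonexponential discount function can imitate several. This freedom is used in Section 4 to build the example, which is analyzed in Section 5. Section 6 completes the characterization.

## 2. Problem formulation and solution.

2.1. *Primitives.* A *discount function* is a nonincreasing, right-continuous, integrable function $\alpha\colon[0,\infty)\to[0,1]$ with $\alpha(0)=1$. We put $\alpha(\infty)=0$, and call $\alpha$ *exponential* if $\alpha(t)=e^{-\beta t}$ for some $\beta>0$.

A $d$-*armed bandit* consists of pairs $(Z^k,\mathscr F^k)$, $1\le k\le d$. The $\mathscr F^k$ are independent filtrations that satisfy the usual hypotheses, and $Z^k$ is $\mathscr F^k$-progressive with values in $[0,1]$. We refer to the time parameter of an arm as its *age*. For $s\in[0,\infty)^d$, write
$$|s|=s_1+\dots+s_d,\qquad \mathscr F(s)=\mathscr F^1(s_1)\vee\dots\vee\mathscr F^d(s_d).$$
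By independence, $\mathscr F(\cdot)$ is right-continuous.

2.2. *Strategies.* A *path* is a nondecreasing function $\gamma$, from a time interval into $[0,\infty)^d$, with $|\gamma(t)|=t$. Its coordinates are Lipschitz, and their speeds $\dot\gamma^k$ add up to 1. As in [9], a *strategy*, or optional increasing path [12], is a random path $T$ on $[0,\infty)$ such that
$$\{T(t)\le s\}\in\mathscr F(s)\qquad\text{for all } t \text{ and } s. \tag{1}$$
Equivalently, for each $s$, the path $T$ stopped at its last time in the box $[0,s]$ is $\mathscr F(s)$-measurable. The value of $T$ is
$$v(T)=E\sum_{k=1}^d\int_0^\infty\alpha(t)Z^k[T^k(t)]\,dT^k(t), \tag{2}$$
and $T$ is *optimal* if it attains $V=\sup_Tv(T)$. A common increasing affine transformation of the $Z^k$ transforms $v$ affinely, so any bounded rewards can be normalized to lie in $[0,1]$.

2.3. *Solution.* The question of existence has the following answer.

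THEOREM 1. *Let $\alpha$ be a discount function and $d\ge1$. Every $d$-armed bandit has an optimal strategy if and only if $d\le2$ or $\alpha$ is exponential.*

The new assertion is the "only if." It follows from a stronger statement, in which $\operatorname{sgn}0=1$.

THEOREM 2. *Let $\alpha$ be a discount function that is not exponential. There exist a three-armed bandit, a time $t_1>0$ and an event $N$ with $P(N)>0$ that have the following property. If $T_j$ are strategies with $v(T_j)\to V$, and $W_j=T_j^3(t_1)-t_1/3$, then*
$$P\big(N\cap\{|W_j|<t_1/200\}\big)\to0\quad\text{and}\quad E[G\,1_N\operatorname{sgn}W_j]\to0 \tag{3}$$
*for every integrable random variable $G$. Consequently, $T_j(t_1)$ does not converge in probability, and no strategy is optimal. All this remains true if a fixed $\sigma$-field $\mathscr H$, independent of the arms, is available from time 0.*

Thus a nearly optimal controller must, on $N$, take one of two distinct positions at time $t_1$. In the limit, the choice is independent of all the data of the problem.

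REMARK. The bandit depends on $\alpha$, and its filtrations are generated by coin tosses and exponential clocks. We make no claim about diffusion arms, or about weak formulations in which the filtration is chosen together with the strategy.

2.4. *Reduction.* The proof of Theorem 2 replaces $v$ by an auxiliary value $w$, in which every arm pays three streams of rewards, each with its own discount function. We then choose the streams so that good paths stay close to one of two random curves, called *strands*. The strands emanate from the origin, and at each of infinitely many scales a coin decides whether they exchange places. With three arms, the section $\{|s|=t\}$ is two-dimensional, so they can do this without meeting. The controller would have to choose a strand at time 0, and this cannot be done measurably.

**3. Bandits with several discount functions.** In Sections 3–5, $d=3$.

3.1. *Primitives.* Let $y_0,y_1$ be smooth functions with compact support in an interval $(0,L)$. Put
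$$f_i(t)=e^{-t}\int_0^\infty\alpha(t+u)y_i(u)\,du\quad(i=0,1),\qquad f_2(t)=e^{-t}\alpha(t). \tag{4}$$
Let $\mathscr G^1,\mathscr G^2,\mathscr G^3$ be independent filtrations that satisfy the usual hypotheses, and let $X_0^k,X_1^k,X_2^k$ be bounded $\mathscr G^k$-progressive processes. For a $\mathscr G$-strategy $S$, define
$$w(S)=E\sum_{k=1}^3\sum_{i=0}^2\int_0^\infty f_i(t)X_i^k[S^k(t)]\,dS^k(t). \tag{5}$$

3.2. *Reduction to a single discount function.* Let $e_1,e_2,e_3$ be independent unit exponential variables, independent of $\mathscr G(\infty)$. We say that arm $k$ *matures* at age $e_k$. Let $\mathscr F^k$ be the completed filtration generated by $\mathscr G^k$ and the process $1_{\{e_k\le s\}}$. Define
$$Z^k(s)=1_{\{s\ge e_k\}}+\varepsilon Y^k(s),\qquad
Y^k(s)=\begin{cases}X_2^k(s),&s<e_k,\\ \sum_{i=0}^1X_i^k(e_k)\,y_i(s-e_k),&s\ge e_k.\end{cases} \tag{6}$$
Here $\varepsilon>0$ is so small that $|\varepsilon Y^k|\le\varepsilon'=1/(2+2L)$.

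PROPOSITION 3. *There is a constant $c_0$ with the following property. Every $\mathscr F$-strategy $T$ agrees, until the first maturity, with a $\mathscr G$-strategy $S$ for which*
$$v(T)\le c_0+\varepsilon w(S).$$
*Every $\mathscr G$-strategy $S$ arises in this way from some $T$ for which equality holds.*

PROOF. Given $S$, let $\tau$ be the first time at which an arm matures under $S$. Conditionally on $\mathscr G(\infty)$, the three maturity times are independent, with continuous survival functions $e^{-S^k(t)}$. Hence a single arm $K$ matures at $\tau$, and
$$P\big(\tau\in dt,\ K=k\mid\mathscr G(\infty)\big)=e^{-t}\,dS^k(t). \tag{7}$$
Let $S^\circ$ follow $S$ until $\tau$ and pull arm $K$ from then on. Inside $[0,s]$, this path is determined by the stopped path of $S$ and by those $e_k$ that do not exceed $s_k$. It is therefore an $\mathscr F$-strategy. By (7),
$$v(S^\circ)=c_0+\varepsilon w(S),\qquad c_0=\int_0^\infty(1-e^{-t})\alpha(t)\,dt.$$

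Now let $T$ be given, and put $N_s=\{e_k>s_k\text{ for all }k\}$. On $N_s$, every event in $\mathscr F(s)$ coincides a.s. with an event in $\mathscr G(s)$. In particular, on $N_{(m,m,m)}$ the restriction of $T$ to $[0,m]$ coincides with a $\mathscr G(\infty)$-measurable path. By independence, an event in $\mathscr G(\infty)$ that holds a.s. on $N_{(m,m,m)}$ holds a.s. These paths are thus consistent in $m$, and they define a random path $S$.

If $\{T(t)\le s\}$ coincides on $N_s$ with an event in $\mathscr G(s)$, the same observation, with $m$ large, shows that this event is a.s. $\{S(t)\le s\}$. So $S$ is a $\mathscr G$-strategy. Taking $t$ and $s$ rational, we also get $T(t)=S(t)$ as long as $S^k(t)<e_k$ for all $k$. Thus $T=S$ on $[0,\tau]$, and it remains to prove that $v(T)\le v(S^\circ)$.

Let $\zeta^k(s)=\inf\{t\colon T^k(t)\ge s\}$ and $\tau_k=\zeta^k(e_k)$. Set
$$Q_1=\sum_k\int_\tau^\infty\alpha(t)1_{\{T^k(t)<e_k\}}\,dT^k(t),\qquad Q_2=\sum_{k\ne K}\alpha(\tau_k).$$
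We borrow from [9] the enlarged filtration $\mathscr F^k(\cdot)\vee\bigvee_{j\ne k}\mathscr F^j(\infty)$. In it, $\zeta^k$ is adapted and left-continuous, and $1_{\{e_k\le s\}}$ has compensator $s\wedge e_k$. Therefore
$$E\alpha(\tau_k)=E\int_0^{e_k}\alpha[\zeta^k(s)]\,ds=E\int_0^\infty\alpha(t)1_{\{T^k(t)<e_k\}}\,dT^k(t).$$
Sum over $k$, and subtract the identity $E\alpha(\tau)=E\int_0^\tau\alpha(t)\,dt$, which holds because $\tau$ is a unit exponential. This gives $EQ_2=EQ_1$.

Compare the discounted rewards after $\tau$. From the indicators in (6), $T$ collects exactly $Q_1$ less than $S^\circ$. From the terms $\varepsilon Y^k$ with $k\ne K$, it collects at most $\varepsilon'(Q_1+LQ_2)$. Since $\zeta^K(e_K+u)\ge\tau+u$, its advantage over $S^\circ$ from $\varepsilon Y^K$ is at most
$$\varepsilon'\int_0^L\big(\alpha(\tau+u)-\alpha[\zeta^K(e_K+u)]\big)\,du. \tag{8}$$
With $\tau'=(\tau+L)\wedge\min_{k\ne K}\tau_k$, we have
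$$\int_0^L\alpha[\zeta^K(e_K+u)]\,du\ge\int_\tau^{\tau'}\alpha\,dT^K\ge\int_\tau^{\tau'}\alpha\,dt-Q_1\ge\int_\tau^{\tau+L}\alpha\,dt-LQ_2-Q_1.$$
So (8) is also at most $\varepsilon'(Q_1+LQ_2)$. Altogether,
$$v(T)-v(S^\circ)\le[-1+2\varepsilon'(1+L)]\,EQ_1=0.\qquad\square$$

3.3. *The choice of $y_0$ and $y_1$.* The next lemma is the only place where the hypothesis of Theorem 2 is used.

LEMMA 4. *If $\alpha$ is not exponential, then $y_0$ and $y_1$ can be chosen so that the functions $F_i=-f_i'$, $i=0,1$, satisfy*
$$F_0(t)=1+O(t),\qquad F_1(t)=t+O(t^2)\qquad(0\le t\le1), \tag{9}$$
*and $|F_i|\le C_0f_2$ on $[0,\infty)$, for some constant $C_0$.*

PROOF. For a test function $y$ on $(0,\infty)$, define $f_y$ as in (4). Then $f_y$ is smooth, $f_y'=-f_{y+y'}$ and $|f_y|\le\|y\|_1f_2$. This proves the last assertion. For (9), it suffices that the linear map
$$y\mapsto\big(f_y'(0),f_y''(0)\big)=\big(\langle(\partial-1)\alpha,y\rangle,\ \langle(\partial-1)^2\alpha,y\rangle\big)$$
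be onto $\mathbb R^2$. Suppose it is not. Then $(\partial-1)[a+a'(\partial-1)]\alpha=0$ as a distribution on $(0,\infty)$, for some $(a,a')\ne(0,0)$. The solutions are spanned by $e^t$ and at most one further function, which is $te^t$ or a real exponential. The only discount functions among them are exponential. □

**4. The auxiliary bandit.** Fix $y_0,y_1$ as in Lemma 4. The construction has one parameter $h\in(0,1/10)$, to be chosen in Section 5. Constants denoted by $C$, and those implied by $O(\cdot)$, may depend on $\alpha,y_0,y_1$ but on nothing else. Distances in $\mathbb R^3$ are in the maximum norm.

4.1. *Strands.* Let $t_n=32^{-n}h$ for $n\ge0$, and $s_*=t_0/3$. *Stage* $n$ is the interval $[t_{n+1},t_n]$, so stages with larger numbers come earlier.

Let $\xi_1,\xi_2,\dots$ be independent fair signs, independent of $\mathscr H$, and put $\xi_0=1$. Arm 1 reveals $\xi_n$ at age $t_n/16=2t_{n+1}$. Formally, up to completion,
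$$\mathscr G^1(s)=\sigma(\xi_n\colon t_n/16\le s),\qquad\mathscr G^2(s)=\mathscr H,\qquad\mathscr G^3(s)\text{ is trivial}.$$
The zero–one law makes $\mathscr G^1$ right-continuous at 0.

For $n\ge1$, let $g_n$ be the tent function with support $[t_n/4,16t_n]$ and maximum $g_n(t_n)=t_n/100$. Let $g_0=0$. Put $b_n=(-1,1,0)$ for even $n$, and $b_n=(-1,0,1)$ for odd $n$. The two *strands* of stage $n$ are the paths
$$A_n^\sigma(t)=\tfrac t3(1,1,1)+\sigma\big[g_n(t)b_n+\xi_ng_{n+1}(t)b_{n+1}\big],\qquad\sigma=\pm1. \tag{10}$$
Their endpoints $a_n^\sigma=A_n^\sigma(t_n)$ are deterministic, and $a_0^\pm=(s_*,s_*,s_*)$. The tents have slopes $1/75$ and $-1/1500$, and one reads the following from (10).

1. The strand that starts at $a_{n+1}^\sigma$ ends at $a_n^{\sigma\xi_n}$. Up to time $t_n/4$ a strand is determined by its starting point, and from time $t_n/2$ on by its endpoint.
2. Each coordinate of a strand has speed in $[0.3,0.4]$, and lies in $[0.3t,0.4t]$ at time $t$.
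3. For $n\ge1$, the strands are at least $t_n/6000$ apart throughout the stage. (Use $g_{n+1}$ before time $3t_n/8$, and $g_n$ after it.)

Let $p_+^k(t)$ and $p_-^k(t)$ be the larger and the smaller of the $k$th coordinates of the two strands at time $t$, with $p_\pm^k(0)=0$. These functions map $[0,t_0]$ continuously onto $[0,s_*]$, with slopes in $[0.3,0.4]$. Their inverses $\theta_\pm^k$ satisfy
$$\theta_\pm^k(s)\le4s,\qquad|s-p_\pm^k(t)|\le|t-\theta_\pm^k(s)|\le4|s-p_\pm^k(t)|. \tag{11}$$

For $k=2,3$, only one tent enters the $k$th coordinate of (10), so $p_\pm^k$ is deterministic. The coin $\xi_n$ affects $p_\pm^1$ only on $(t_n/4,t_n/2)$. Hence $\theta_\pm^1$ depends on $\xi_n$ alone on the age interval $(t_n/16,t_n/4)$, and is deterministic outside these intervals. In particular, *each $\theta_\pm^k$ is adapted to $\mathscr G^k$.*

4.2. *Rewards.* For $0<s\le s_*$, let
$$\psi_\pm(s)=\Big(1-h^{-1}\operatorname{dist}\big(h^{-1}\log(s_*/s),\ \mathbb Z\pm\tfrac14\big)\Big)^+,$$
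and let $\psi_\pm=0$ elsewhere. These are two trains of thin spikes, and $\psi_+\psi_-=0$. A point where $\psi_\pm=1$ is a *peak* of sign $\pm$. For every $s\in(0,s_*]$, the interval $[(1-h)s,s]$ contains a peak of each sign. The set $B=\{\psi_++\psi_->0\}$ satisfies
$$\operatorname{Leb}(B\cap[0,s])\le4he^hs\le5hs,\qquad s\ge0. \tag{12}$$

Define
$$U_0^k=-\sum_\pm\psi_\pm(\theta_\pm^k)^2,\qquad U_1^k=2\sum_\pm\psi_\pm\theta_\pm^k,$$
both being 0 on $[s_*,\infty)$. Then $|U_0^k(s)|\le16s^2$ and $|U_1^k(s)|\le8s$. Since $|\psi_\pm'(s)|\le h^{-2}/s$, the $U_i^k$ have a deterministic Lipschitz constant $\Lambda=\Lambda(h)$. The reason for this choice is the identity
$$\Phi^k(s,t):=U_0^k(s)+tU_1^k(s)=\sum_\pm\psi_\pm(s)\big[t^2-(t-\theta_\pm^k(s))^2\big]. \tag{13}$$
As we shall see, $\Phi^k$ is essentially the rate at which an arm earns by being left at age $s$ at time $t$. At a peak, this rate is $t^2$ less a penalty for being off the strands.

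For $i=0,1$, let $X_i^k$ be the right derivative of $U_i^k$ on $(0,\infty)$, with $X_i^k(0)=0$. Let $X_2^k=R\,1_{[0,s_*)}$, where $R=2C_0\Lambda$. These processes are bounded and progressive. The bandit of Theorem 2 is (6) with these data, normalized to have rewards in $[0,1]$.

4.3. *Costs.* Let $\mu=-df_2$, and note that $\mu(dt)\ge f_2(t)\,dt$. The function
$$q(s)=|s|\wedge t_0-\sum_k(s_k\wedge s_*)$$
is nonnegative and vanishes on the cube $[0,s_*]^3$. The *cost* of a path $\gamma$ over $(u,u']$ is
$$c(\gamma;u,u')=\int_u^{u'}\Big[2t^21_{\{t\le t_0\}}-\sum_k\sum_{i=0}^1F_i(t)U_i^k[\gamma^k(t)]\Big]dt+R\int_{(u,u']}q[\gamma(t)]\,\mu(dt). \tag{14}$$
Integration by parts in (5) gives, with a constant $c_1$ that does not depend on $S$,
$$w(S)=c_1-E\,c(S;0,\infty). \tag{15}$$

We record three properties of the cost. First, for $|s|\ge t_0$ we have $q(s)=\sum_k(s_*-s_k)^+$, while $|U_i^k(s_k)|\le\Lambda(s_*-s_k)^+$. By the choice of $R$,
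$$c(\gamma;t_0,\infty)\ge0,\quad\text{with equality if }\gamma(t_0)=(s_*,s_*,s_*). \tag{16}$$
Second, for $t\le t_0=h$, it follows from (9) and $\gamma^k(t)\le t$ that the bracket in (14) equals
$$2t^2-\sum_k\Phi^k(\gamma^k(t),t)+O(ht^2),\qquad\text{where }|\Phi^k(\gamma^k(t),t)|\le24t^2. \tag{17}$$
Third, by the end of Section 4.1,
$$\text{the cost of a given path, after arm 1 reaches age }t_n/4,\text{ does not depend on }(\xi_l)_{l\ge n}. \tag{18}$$

For a path $\gamma$ and $t\le t_0$, let $r_k(t)=\min_\pm|\gamma^k(t)-p_\pm^k(t)|$. This function is 1-Lipschitz, and $r_k(t)\le t$. Let $\Delta(t)$ be the distance from $\gamma(t)$ to the nearer of the two strand positions at time $t$. Then
$$\max_kr_k\le\Delta\le2\max_kr_k. \tag{19}$$
For the second inequality, note that two of the three minima $r_k$ are attained by the same strand, and that two coordinates determine the third. Put
$$I(\gamma;u,u')=\int_u^{u'}\sum_k\big(1-\dot\gamma^k(t)\big)r_k(t)^2\,dt.$$

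LEMMA 5. *If $[u,u']$ lies in stage $n$, then $c(\gamma;u,u')\ge I(\gamma;u,u')-Cht_n^3$ for every path $\gamma$.*

PROOF. By (11), (13) and $r_k\le t$, we have $\Phi^k\le t^2-r_k^2$ along $\gamma$. Since $\sum_k(1-\dot\gamma^k)=2$,
$$2t^2-\sum_k\Phi^k=\sum_k(1-\dot\gamma^k)(t^2-\Phi^k)-\sum_k\dot\gamma^k\Phi^k. \tag{20}$$
The function $\Phi^k(\cdot,t)$ vanishes off $B$. By (12) and (17), the last sum therefore integrates to $O(ht_n^3)$. Now use (17) and $q\ge0$. □

The converse estimate is obtained by moving from peak to peak.

LEMMA 6. *Let $[u,u']$ lie in stage $n$. Let $\gamma$ be a path on $[u,u']$, with values in $[0,s_*]^3$ and all speeds at least $1/8$. There is a path $\tilde\gamma$ with the same endpoints such that*
$$c(\tilde\gamma;u,u')\le32\int_u^{u'}\Delta(t)^2\,dt+Cht_n^3,$$
*where $\Delta$ refers to $\gamma$. The path $\tilde\gamma$ is determined by $\gamma$ and the restrictions of the $p_\pm^k$ to $[u,u']$.*

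We say that $\tilde\gamma$ *tracks* $\gamma$.

PROOF. Any path with these endpoints stays in the cube, so it pays at rate $O(t_n^2)$. If $u'-u<8ht_n$, take $\tilde\gamma=\gamma$. Otherwise, choose times $u=u_0<\dots<u_m=u'$ with gaps between $8ht_n$ and $16ht_n$.

Put $z_0=\gamma(u)$ and $z_m=\gamma(u')$. For $0<i<m$ and each $k$, take a sign that attains the minimum $r_k(u_i)$. Let $z_i^k$ be the last peak of that sign not exceeding $\gamma^k(u_i)$. It lies within $ht_n$ of $\gamma^k(u_i)$. Each coordinate of $\gamma$ gains at least $ht_n$ over each gap, so $z_0\le z_1\le\dots\le z_m$. Let $\tilde\gamma$ go from $z_i$ to $z_{i+1}$ by pulling arms 1, 2, 3 in turn. It visits $z_i$ at time $|z_i|\in[u_i-3ht_n,u_i]$.

The first and last of these legs cost $O(ht_n^3)$. At almost every other time $t$, one arm moves at speed 1 and two arms rest at peaks. If arm $k$ rests at $z_i^k$, then $|t-u_i|\le19ht_n$. With the sign of that peak,
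$$|z_i^k-p_\pm^k(t)|\le r_k(u_i)+Cht_n\le\Delta(t)+Cht_n.$$
By (11) and (13), $t^2-\Phi^k(z_i^k,t)\le16\Delta(t)^2+Cht_n^2$. Insert this into (20), written for $\tilde\gamma$, and bound the last sum there as before. □

The functional $I$ does not charge an arm that moves at full speed. It nevertheless controls all three coordinates.

LEMMA 7. *Let $[u,u+\delta]$ lie in a stage. If $I(\gamma;u,u+\delta)<10^{-5}\delta^3$, then $\Delta<4\delta$ on $[u,u+\delta]$.*

PROOF. Suppose $\Delta\ge4\delta$ somewhere. By (19), some $r_j$ reaches $2\delta$, so $r_j\ge\delta$ on the whole interval. If $\int(1-\dot\gamma^j)\,dt\ge\delta/100$, then $I\ge\delta^3/100$.

Otherwise, fix $k\ne j$. Arm $k$ advances by less than $\delta/100$. Thus $r_k(t)<\delta/100$ implies $|p_\pm^k(t)-\gamma^k(u)|<\delta/50$ for one of the signs. As $p_\pm^k$ has slope at least $0.3$, such times have measure less than $0.27\delta$. Hence $I\ge(0.73-0.01)\delta(\delta/100)^2$. Both cases contradict the hypothesis. □

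A path *follows* a strand of stage $n$ if it stays within $10^{-5}t_n$ of it throughout the stage.

COROLLARY 8. *There is an absolute constant $x_0>0$ with the following property. Suppose $n\ge1$, $0<x\le x_0$ and $I(\gamma;t_{n+1},t_n)\le xt_n^3$. Then $\gamma$ follows a strand, and at some time in $[0.9t_n,t_n]$ it is within $8000\sqrt x\,t_n$ of that strand.*

PROOF. For small $x_0$, Lemma 7 with $\delta=10^{-5}t_n/4$ gives $\Delta<10^{-5}t_n$ throughout the stage. By continuity and the separation of the strands, the nearer strand never changes.

Next take $\delta=2000\sqrt x\,t_n$, which we may assume is at most $t_n/10$. The interval $[0.9t_n,t_n]$ contains at least $t_n/(20\delta)$ nonoverlapping intervals of length $\delta$. On one of them, $I\le20x\delta t_n^2<10^{-5}\delta^3$. Apply Lemma 7 there. □

**5. Proof of Theorem 2.** The error terms of any one stage exceed the entire stakes of all sufficiently early stages, so we cannot simply add up the estimates of Section 4. We use instead the fairness of the coins, which prevents a preference for one strand from being passed back to earlier stages.

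Let $\lambda\in(0,1)$ be a small absolute constant, with $17\lambda\le x_0$. Further absolute restrictions on $\lambda$ appear in the proof of Proposition 9. Put $\eta=\lambda^{3/2}$. Then fix $h$ so small that the error terms $Cht_n^3$ in Lemmas 5 and 6 are at most $\eta t_n^3$.

5.1. *Plans.* At time $t_n$, arm 1 is younger than $2t_n$, so none of $\xi_1,\dots,\xi_{n-1}$ has been revealed. For $n\ge1$, an *$n$-plan* assigns a path on $[t_n,\infty)$ to each value of $(\xi_1,\dots,\xi_{n-1})$, subject to two conditions. All the paths have the same starting point. If two values agree at all indices greater than $l$, their paths agree until arm 1 reaches age $t_l/16$. A deterministic path up to time $t_n$, continued by an $n$-plan, is a $\mathscr G$-strategy.

The *cost* of an $n$-plan is the average of $c(\cdot\,;t_n,\infty)$ over the $2^{n-1}$ values. It may depend on the *past coins* $(\xi_l)_{l\ge n}$. By (18), it does not if the plan starts at $a_n^\pm$. Let $m_n$ be the infimum of the cost over all $n$-plans and all values of the past coins. It is finite by Lemma 5 and (16).

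PROPOSITION 9. *For every $n\ge1$ and each sign $\sigma$, some $n$-plan that starts at $a_n^\sigma$ costs at most $m_n+\lambda t_n^3$. Moreover,*
$$m_{n+1}\le m_n+3\lambda t_n^3. \tag{21}$$

PROOF. By Lemma 5 and (16), $m_1\ge-\eta t_0^3$. Tracking the strand of stage 0 from $a_1^\sigma$, and continuing arbitrarily, costs at most $\eta t_0^3$. This proves the first assertion for $n=1$, provided $2\cdot32^3\eta\le\lambda$.

Assume the first assertion for $n$. From $a_{n+1}^\sigma$, track the strand up to time $t_n/4$. This piece does not depend on $\xi_n$. At its end, arm 1 has age at least $0.075t_n>t_n/16$, so $\xi_n$ is known. Track the rest of the strand to $a_n^{\sigma\xi_n}$, and continue with the plan supplied by the hypothesis. The cost is at most $m_n+(\lambda+2\eta)t_n^3$, which proves (21).

Now choose an $(n+1)$-plan $\Pi$, and past coins, with cost at most $m_{n+1}+\eta t_n^3$. During stage $n$, its path depends only on the value $\xi$ of $\xi_n$; call it $\gamma_\xi$. For each $\xi$, the continuation after $t_n$ is an $n$-plan. Lemma 5 and (21) yield
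$$\tfrac12\sum_{\xi=\pm1}I(\gamma_\xi;t_{n+1},t_n)\le(3\lambda+2\eta)t_n^3\le5\lambda t_n^3,$$
where each term is computed with $\xi_n=\xi$. By Corollary 8, each $\gamma_\xi$ follows a strand. The two paths have the same starting point, so their strands start at the same point $a_{n+1}^{\sigma'}$. The strand followed by $\gamma_\xi$ thus ends at $a_n^{\sigma'\xi}$.

Corollary 8 also provides a time $u_\xi\in[0.9t_n,t_n]$ at which $\gamma_\xi$ is within
$$\delta=8000\sqrt{10\lambda}\;t_n$$
of its strand. We take $\lambda$ so small that $\delta\le t_n/50$. Then
$$u_\xi-16\delta\ge t_n/2,\qquad\gamma_\xi^1(u_\xi)\ge t_n/4. \tag{22}$$
Let $H_\xi$ be the average cost of $\Pi$ after time $u_\xi$, given $\xi_n=\xi$. By (18) and (22), this continuation has the same cost $H_\xi$ whatever the actual values of $(\xi_l)_{l\ge n}$. Applying Lemma 5 on $[t_{n+1},u_\xi]$ gives
$$\tfrac12(H_++H_-)\le m_{n+1}+2\eta t_n^3. \tag{23}$$

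We build a plan from $a_{n+1}^\sigma$, for either sign $\sigma$. Track the strand $A$ that starts there up to time $t_n/4$, thereby learning $\xi_n$. Put $\xi=\sigma'\sigma\xi_n$. Then $A$ has the same endpoint as the strand followed by $\gamma_\xi$, and so coincides with it on $[t_n/2,t_n]$. On $[t_n/4,u_\xi]$, track the path
$$A(t)+\Big(1-\frac{u_\xi-t}{16\delta}\Big)^+\big[\gamma_\xi(u_\xi)-A(u_\xi)\big].$$
Its speeds are at least $0.3-1/16>1/8$, and it lies in the cube because $t_n<s_*$. It ends at $\gamma_\xi(u_\xi)$ and has $\int\Delta^2\,dt\le16\delta^3$. From time $u_\xi$ on, continue as $\Pi$ would if its $n$th coin were $\xi$.

This is an $(n+1)$-plan, and $\xi$ is a fair sign. By Lemma 6 and (23), its cost is at most
$$2\eta t_n^3+512\delta^3+\tfrac12(H_++H_-)\le m_{n+1}+C_1\lambda^{3/2}t_n^3,$$
with $C_1$ absolute. If $32^3C_1\sqrt\lambda\le1$, this is at most $m_{n+1}+\lambda t_{n+1}^3$, which completes the induction. □

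5.2. *Nearly optimal strategies.* Let $\mathscr P_n$ be the completion of $\mathscr H\vee\sigma(\xi_l\colon l\ge n)$.

PROPOSITION 10. *Let $S_j$ be $\mathscr G$-strategies with $w(S_j)\to\sup w$. For every $n\ge1$, the probability that $S_j$ follows a strand of stage $n$ tends to 1.*

PROOF. Let $S$ be a $\mathscr G$-strategy and $\rho=\sup w-w(S)$. On the event $\{(\xi_1,\dots,\xi_{n-1})=x\}$, the path $S$ coincides a.s. with a $\mathscr P_n$-measurable path $S_x$. Suppose that $x$ and $x'$ agree at all indices greater than $l$, and that $s_1<t_l/16$. Then $\mathscr G(s)\subset\mathscr P_{l+1}$, so (1) gives $\{S_x(t)\le s\}=\{S_{x'}(t)\le s\}$ a.s. Taking $t$ and $s$ rational, we find that $S_x$ and $S_{x'}$ agree until arm 1 reaches age $t_l/16$.

Consequently, $S$ is $\mathscr P_n$-measurable up to time $t_n$ and, given $\mathscr P_n$, its continuation is a.s. an $n$-plan. The variables
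$$D_n=t_n^{-3}\big(E[c(S;t_n,\infty)\mid\mathscr P_n]-m_n\big),\qquad I_n=t_n^{-3}I(S;t_{n+1},t_n)$$
are therefore nonnegative and $\mathscr P_n$-measurable.

Up to time $t_n$, every path stays in the cube and costs $O(t_n^3)$, by (17). Compare $S$ with the strategy that goes straight to $a_n^+$ and then uses the plan of Proposition 9. By (15),
$$ED_n\le C+\rho t_n^{-3}. \tag{24}$$

Next,
$$m_{n+1}+t_{n+1}^3D_{n+1}=E\big[c(S;t_{n+1},t_n)+m_n+t_n^3D_n\mid\mathscr P_{n+1}\big].$$
Lemma 5 and (21) turn this into
$$E[I_n+D_n\mid\mathscr P_{n+1}]\le4\lambda+32^{-3}D_{n+1}.$$
The field $\mathscr P_n$ is obtained from $\mathscr P_{n+1}$ by adjoining one independent fair sign. A nonnegative $\mathscr P_n$-measurable variable is thus at most twice its conditional expectation given $\mathscr P_{n+1}$. Hence $I_n+D_n\le8\lambda+\frac12D_{n+1}$ a.s. Iterating,
$$I_n\le16\lambda+2^{n-M}D_M,\qquad M>n.$$
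By (24),
$$P(I_n>17\lambda)\le\lambda^{-1}2^{n-M}\big(C+\rho t_M^{-3}\big).$$
Apply this to $S_j$, let $j\to\infty$ and then $M\to\infty$, and use Corollary 8. □

5.3. *Tsirelson's equation.* Let $v(T_j)\to V$, and let $S_j$ be the associated $\mathscr G$-strategies. By Proposition 3, $w(S_j)\to\sup w$. On the event $N=\{e_1\wedge e_2\wedge e_3>t_1\}$, of probability $e^{-3t_1}$, we have $T_j(t_1)=S_j(t_1)$.

Define the $\mathscr P_n$-measurable signs
$$\sigma_{n,j}=\operatorname{sgn}\big(S_j^k(t_n)-t_n/3\big),$$
where $k=2$ for even $n$ and $k=3$ for odd $n$. If $S_j$ follows $A_n^\sigma$, then $\sigma_{n,j}=\sigma$ and $\sigma_{n+1,j}=\sigma\xi_n$, because $10^{-5}t_n<t_{n+1}/100$. For $n=1$, also $|S_j^3(t_1)-t_1/3|\ge t_1/200$. Proposition 10 now gives the first limit in (3), together with
$$P\big(\sigma_{1,j}=\xi_1\cdots\xi_M\,\sigma_{M+1,j}\big)\to1\qquad\text{for every }M. \tag{25}$$

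Let $G$ be bounded and measurable with respect to $\mathscr H\vee\sigma(\xi_1,\dots,\xi_{M-1})$. The product $G\xi_1\cdots\xi_M\sigma_{M+1,j}$ has mean zero, since $\xi_M$ is independent of the other factors taken together. By (25), $E[G\sigma_{1,j}]\to0$. As $M$ varies, such variables $G$ are dense in $L^1(\mathscr G(\infty))$. Conditioning on $\mathscr G(\infty)$ then extends the limit to every integrable $G$. Replacing $G$ by $G1_N$ gives the second limit in (3).

Finally, suppose that $W_j\to W$ in probability. By the first limit, $|W|\ge t_1/200$ a.s. on $N$, so $\operatorname{sgn}W_j\to\operatorname{sgn}W$ in probability there. The second limit, with $G=\operatorname{sgn}W$, gives $P(N)=0$, a contradiction. An optimal strategy would furnish a constant maximizing sequence, so none exists. □

**6. Proof of Theorem 1.** Suppose that $\alpha$ is not exponential and $d\ge3$. Add to the bandit of Theorem 2 another $d-3$ arms, with zero rewards and trivial filtrations. Given a strategy for the enlarged bandit, delete the time spent on the added arms. If only a finite amount of time remains, continue with arm 1. The stopped-path form of (1) shows that this defines a three-armed strategy. It collects every reward no later than before, and the rewards are nonnegative, so its value is no smaller. An optimal strategy for the enlarged bandit would therefore yield one for the three-armed bandit, which is impossible.

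If $\alpha$ is exponential, we use Theorem 1 of [9]. It states that index-priority strategies exist and are optimal whenever the filtrations are independent and satisfy the usual hypotheses, and $E\int_0^\infty e^{-\beta t}|Z^k(t)|\,dt<\infty$ for all $k$.

The case $d=1$ is trivial. Existence for $d=2$ is due in substance to [11, 5]; we give a short argument for the value (2). Let $T_j$ be a maximizing sequence. For $0\le r\le t$, the event $\{T_j^1(t)\le r\}$ is determined by the point at which $T_j$ leaves the box with corner $(r,t-r)$. Hence it belongs to $\mathscr F(r,t-r)$. Along a subsequence, the indicators of these events converge weakly in $L^2$, for all rational $t\ge0$ and $r$, to variables $\pi(t,r)$ with the same measurability. Almost surely, $\pi(t,\cdot)$ is nondecreasing, equals 0 for $r<0$ and 1 for $r\ge t$, and
$$\pi(t',r)\le\pi(t,r)\le\pi(t',r+t'-t),\qquad t\le t'.$$

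For $u\in(0,1)$, put $x_u(t)=\inf\{r\in\mathbb Q\colon\pi(t,r)\ge u\}$. By these inequalities, $T^{(u)}(t)=(x_u(t),t-x_u(t))$ extends to a path. For rational $t\le|s|$, the event $\{T^{(u)}(t)\le s\}$ is determined by the variables $\pi(t,r)$ with $r$ arbitrarily close to $s_1$ from above, or to $t-s_2$ from below. By right-continuity, it belongs to $\mathscr F(s)$. Continuity in $t$ then shows that $T^{(u)}$ is a strategy.

Let $\Psi(s)=\sum_k\int_0^{s_k}Z^k(r)\,dr$ and $\nu=-d\alpha$. Then
$$v(T)=\int E\Psi[T(t)]\,\nu(dt),\qquad 0\le\Psi[T(t)]\le t,\qquad\int t\,\nu(dt)<\infty.$$
For rational $t$, approximate the Lipschitz function $r\mapsto\Psi(r,t-r)$ by step functions on rational grids. The weak convergence gives
$$E\Psi[T_j(t)]\to\int_0^1E\Psi[T^{(u)}(t)]\,du,$$
and this extends to all $t$ because both sides are uniformly Lipschitz in $t$. By dominated convergence, $V=\int_0^1v(T^{(u)})\,du$. Hence $T^{(u)}$ is optimal for almost every $u$. □
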